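# Sampling the best Voronoi cell along rays: sharp polynomial bounds for Voronoi optimistic optimization in high dimension

Claude

*Autonomous unpublished manuscript*

## Theoretical analysis

### Regret bound for Voronoi Optimistic Optimization along rays

The exploitation step of Voronoi optimistic optimization (VOO) draws a uniform point from the Voronoi cell of the best point so far. The analysis of Kim et al. [7] counts the samples that fall in an optimal cell, and absorbs their positions into an assumed shrinkage ratio. We ask whether it matters *where* in the best cell the sample is taken.

It decides between exponential and polynomial cost. Consider a smooth, strongly concave function on $\mathbb R^d$ with condition number $\kappa$. Uniform sampling needs $e^{\Omega(d)}$ evaluations to approach the optimum. We prove that a uniform point on a *random ray* of the same cell costs $\tilde\Theta(\kappa d^{3/2})$ evaluations per digit of accuracy in the worst case. Moving the sample closer to the start of the ray lowers the cost to $\tilde O(\kappa d)$. No assumption is made on the shrinkage or shape of the cells, or on the symmetry of $f$.

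**Definition 1 (Ray sampling).** *Let $0<a\le1$ and $y_1\in\mathcal X$. At time $t$, let $x_t$ be the best of the evaluated points $y_1,\dots,y_t$, with ties going to the earliest, and let $C_t$ be its Euclidean Voronoi cell in $\mathcal X$. Put $\rho_t(u)=\max\{r: x_t+ru\in C_t\}$. The algorithm $\mathrm{RVOO}(a)$ independently draws a uniform unit vector $u_t$ and a number $\theta_t\in(0,1)$ with $\mathbb P(\theta_t\le z)=z^a$. It evaluates*
$$y_{t+1}=x_t+r_tu_t,\qquad r_t=\theta_t\,\rho_t(u_t).$$

The length $\rho_t(u)$ is the smaller of the distance to $\partial\mathcal X$ along $u$ and
$$\min_{i:\ u\cdot(y_i-x_t)>0}\ \frac{|y_i-x_t|^2}{2\,u\cdot(y_i-x_t)}.\tag{1}$$
On a box or a ball, a step therefore takes $O(td)$ operations and needs no rejection sampling. There is no global exploration step.

Let $x_\star$ be the maximizer, and write $\Delta_t=f(x_\star)-f(x_t)$ for the regret. We assume $\Delta_1>0$ and the following.

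**A1.** The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly concave and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$ and $R_t=\sqrt{2\Delta_t/\mu}$.

**A2.** The set $\mathcal X$ is compact and convex, has diameter $D$, and contains $B(x_\star,2R_1)$.

**A3.** The budget $n$ satisfies $n\ge\kappa d\ge3$ and $(d/\ln n)^a\ge C_0$, where $C_0$ is a sufficiently large absolute constant.

For fixed $a$, A3 permits budgets exponential in $d$. From time $t$ on, all best points lie in $B(x_\star,R_t)$, so $B(x_t,R_1)\subset\mathcal X$. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants, which in the lemmas do not depend on $C_0$.

Put $g_t=\nabla f(x_t)$ and $w_t=g_t/|g_t|$. Let $s_t$ be the distance from $x_t$ to the nearest other evaluated point, and $v_t$ the unit vector pointing to it. Set $s_1=D$. The *gain* of step $t$ is $f(y_{t+1})-f(x_t)$, and the step is a *success* if its gain is positive. Since $y_{t+1}\in C_t$, its nearest evaluated point is $x_t$. Hence
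$$(s_{t+1},v_{t+1})=\begin{cases}(r_t,-u_t)&\text{after a success,}\\ (r_t,u_t)&\text{after a failure with }r_t<s_t,\\ (s_t,v_t)&\text{otherwise.}\end{cases}\tag{2}$$

Define
$$\beta=\sqrt{40\ln n},\qquad A=\sqrt d/\beta .$$
By A3, the numbers $d$, $\beta$ and $A^a$ exceed any prescribed constant.

Call $u_t$ *regular* if $|u_t\cdot\xi|\le|\xi|/(2A)$ for $\xi=g_t$, for the first coordinate vector $\xi=e_1$, and for all $\xi=y_i-x_t$ with $i\le t$. For a unit vector $\xi$ we have
$$\mathbb P(|u\cdot \xi|>\tau)\le2e^{-d\tau^2/2}\tag{3}$$
by [2, Lemma 2.2]. So each direction is irregular with conditional probability at most $2n^{-4}$.

The lower bound will reuse our estimates on time intervals where the gradient is unusually large. We therefore fix a parameter $m\in[\mu,L]$ and set
$$k=L/m,\qquad \sigma_t=\frac{\sqrt{m\Delta_t}}{L\sqrt d},\qquad q_t=\Big(\frac{\sigma_t}{\sqrt d\,s_t}\Big)^a .$$
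A time is *steep* if $|g_t|^2\ge2m\Delta_t$. For $m=\mu$, every time is steep. One should think of $\sigma_t$ as the ideal step length. It is nonincreasing, and
$$\sqrt d\,\sigma_t\le R_t\le\kappa\sqrt{2d}\,\sigma_t.\tag{4}$$

**Definition 2 (Types of times and steps).** *A time $t$ is **exceptional** if $s_t>2R_1$ or $v_t\cdot w_t<-1/2$. Any other time is **cramped** if $q_t\ge1$, and **open** if $q_t<1$. A step is*

*(i) a **contraction** if $r_t\le s_t/e$;*

*(ii) a **long success** if it is a success with $r_t>\sigma_t$;*

*(iii) **productive** if its gain is at least $L\sigma_t^2/(4\beta)=\Delta_t/(4\beta kd)$.*

In the next two lemmas we drop the index $t$, and probabilities are conditional on the past. We write $\pi_t$ for the conditional probability of a productive step.

**Lemma 1.**

*(i) If $u$ is regular, then $\rho(u)\ge\min(As,R_1)$. If $s\le2R_1$, the cell contains $B(x,s/2)$.*

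*(ii) A contraction has probability $\gtrsim d^{-a/2}$.*

*(iii) At a steep cramped time, a success with $r\ge e^{1/a}s$ has probability $\gtrsim1$.*

*(iv) At a steep open time, $\pi\gtrsim aq/\beta$ and $\mathbb P(q_{t+1}\ge1)\le2q$.*

*Proof.* Part (i) follows from (1) and $B(x,R_1)\subset\mathcal X$.

For unit vectors with $v\cdot w\ge-1/2$, the event
$$G=\{u\text{ is regular},\ u\cdot v\ge d^{-1/2},\ u\cdot w\ge d^{-1/2}\}$$
has probability $\gtrsim1$. To see this, take a plane containing $v$ and $w$, and the unit disc in it centered at $4(v+w)/|v+w|$. Every point of this disc has inner product at least $1$ with both vectors. The projection of $\sqrt d\,u$ onto the plane is rotation invariant and tends to a standard Gaussian, so it hits the disc with probability bounded below.

By (1), $u\cdot v\ge d^{-1/2}$ implies $\rho(u)\le\sqrt d\,s$. This event has probability $\gtrsim1$, and at time $1$ the bound on $\rho$ holds for all $u$. Requiring also $\theta\le1/(e\sqrt d)$ gives (ii).

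At a steep time, $|g|\ge L\sqrt d\,\sigma$. So on $G$, a step of length $r\le\sigma$ has gain at least
$$L\sigma r-Lr^2/2\ge L\sigma r/2.\tag{5}$$

At a cramped time, $G$ implies $As\le\rho\le\sqrt d\,s\le\sigma$, so the step succeeds. Moreover $\theta\ge e^{1/a}/A$ with probability $1-eA^{-a}\ge1/2$. This proves (iii).

At an open time, $G$ implies $\sigma/\beta\le\rho\le\sqrt d\,s$. Given such a direction, $r\in[\sigma/(2\beta),\sigma/\beta]$ with probability at least $(1-2^{-a})\beta^{-a}q\ge aq/(2\beta)$. The step is then productive by (5). Finally, $q_{t+1}\ge1$ requires $r\le\sigma/\sqrt d$. Since $\rho\ge s/2$, this has probability at most $2q$. □

A long success can enlarge $s$, and many evaluations are needed to undo this. The next lemma charges long successes to productive steps. It rests on the fact that the best cell contains a gradient step.

**Lemma 2.** *At a steep open time, the probability of a long success with regular direction is at most $7\pi+q$.*

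*Proof.* Translate so that $x=0$, and put $\ell=\sqrt d\,\sigma\le|g|/L$. If $|y-\ell w|<\ell$, then
$$f(y)-f(0)\ge L\big(\ell\,w\cdot y-|y|^2/2\big)>0.$$
No evaluated point lies in this open ball, and $\ell\le R_1$. Hence $\ell w$ belongs to the cell. Also $f(\ell w)-f(0)\ge L\ell^2/2$.

Put $\eta=1/(\beta d)$ and $\Phi(y)=(1-\eta)y+\eta\ell w$. The cell is convex and $f$ is concave. So $\Phi$ maps each successful point of the cell to a point of the cell with gain at least $\eta L\ell^2/2=L\sigma^2/(2\beta)$. Such a point is productive.

Let $N(y)=|y|/\rho(y/|y|)$ be the gauge of the cell, which is sublinear. The sample satisfies $N(y)=\theta$, and its density on the cell is proportional to $N(y)^a|y|^{-d}$. Let $E$ be the set of long successes with regular direction and $N(y)\ge\sigma/(\sqrt d\,s)$. The last condition fails with probability $q$.

For $y\in E$, regularity and $|y|>\sigma$ give
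$$|\Phi(y)|^2\le|y|^2+\sigma|y|/d+\sigma^2/d\le(1+2/d)|y|^2 .$$
Since the cell contains $B(0,s/2)$,
$$N(\Phi(y))\ge(1-\eta)N(y)-2\eta\ell/s\ge(1-\eta-2/\beta)N(y)\ge N(y)/2 .$$
Thus the density at $\Phi(y)$ is at least $1/(2e)$ times the density at $y$. The Jacobian of $\Phi$ is $(1-\eta)^d\ge7/8$. It follows that $\pi\ge\mathbb P(\Phi(E))\ge\mathbb P(E)/7$. □

A standard estimate converts conditional probabilities into counts.

**Lemma 3.** *Let $\xi_t\in[0,1]$ be determined by the end of step $t$, and let $\bar\xi_t$ be its conditional mean before that step. With probability at least $1-2/n$, every interval $I\subset\{1,\dots,n-1\}$ satisfies*
$$\sum_I\xi_t\le2\sum_I\bar\xi_t+3\ln n,\qquad \sum_I\bar\xi_t\le2\sum_I\xi_t+6\ln n .$$

*Proof.* By convexity, $e^{\xi_t-2\bar\xi_t}$ and $e^{\bar\xi_t/2-\xi_t}$ have conditional mean at most $1$. Apply Markov's inequality to their products over $I$, and take a union bound over at most $n^2$ intervals. □

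The main estimate bounds the length of a time interval by the progress made in it.

**Lemma 4.** *With probability at least $1-C/n$, the following holds for all $1\le t_0<t_1\le n$. If every time in $I=\{t_0,\dots,t_1-1\}$ is steep, then*
$$|I|\lesssim a^{-1}k\,d^{1+a/2}\,\Gamma\ln^2n,\qquad\text{where}\quad \Gamma=1+\ln\frac{\Delta_{t_0}}{\Delta_{t_1}}+\Big|\ln\frac{s_{t_0}}{R_{t_0}}\Big| .$$

*Proof.* We work on the event that all directions are regular and that Lemma 3 holds for each indicator sequence used below. There is a bounded number of these sequences, and none depends on $I$.

The independent variables $Z_t=\big(a\ln\frac1{A\theta_t}\big)_+$ satisfy $\mathbb Ee^{Z_t/2}=1+A^{-a}$. The argument of Lemma 3 therefore lets us also assume, for every $I$,
$$\sum_IZ_t\le2|I|A^{-a}+6\ln n.\tag{6}$$
Put $K=a^{-1}kd\,\Gamma\ln n$. We count the three types of times in $I$.

*Exceptional times.* The sequence $s_t$ is nonincreasing until the first success, and is at most $2R_1$ afterwards. So at most $\Gamma$ contractions occur at times with $s_t>2R_1$.

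Next consider times with $v_t\cdot w_t<-1/2$. Every contraction replaces the pair $(x_t,v_t)$. If a failure replaces this pair, regularity gives $v_{t+1}\cdot w_{t+1}\ge-1/2$. Suppose a success replaces it and $v_{t+1}\cdot w_{t+1}<-1/2$. Then (2), concavity and regularity give
$$|g_{t+1}|/2<g_{t+1}\cdot u_t\le g_t\cdot u_t\le|g_t|/4 .$$
For a concave function with $L$-Lipschitz gradient [11, Theorem 2.1.5],
$$f(x_{t+1})-f(x_t)\ge g_{t+1}\cdot(x_{t+1}-x_t)+\frac{|g_{t+1}-g_t|^2}{2L}.$$
The gain is therefore at least $|g_t|^2/(8L)\ge\Delta_t/(4k)$. This can happen at most $4k\Gamma$ times.

Hence $O(k\Gamma)$ contractions occur at exceptional times. By Lemmas 1(ii) and 3, the number of exceptional times is
$$\lesssim d^{a/2}(k\Gamma+\ln n)\lesssim K.\tag{7}$$

*Cramped times.* Put $R=R_{t_0}$ and $\psi_t=a\ln\min(s_t,R/A)$. By (2) and Lemma 1(i), $\psi_{t+1}\ge\psi_t-Z_t$.

At a cramped time, (4) gives $s_t\le R/d\le R/A^2$. Since $e^{1/a}\le A$, each success of the kind in Lemma 1(iii) raises $\psi$ by at least $1$. Also $\psi_{t_1}-\psi_{t_0}\le\Gamma$. So there are at most $\Gamma+\sum_IZ_t$ such successes. By (6) and Lemma 3, the number of cramped times is at most
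$$C\big(|I|A^{-a}+\Gamma+\ln n\big)\le|I|/2+CK,\tag{8}$$
provided $C_0$ is large enough.

*Open times.* There are at most $4\beta kd\,\Gamma$ productive steps. Lemmas 3 and 1(iv) give
$$\sum_I\pi_t\lesssim\beta kd\,\Gamma,\qquad\sum_{t\in I\text{ open}}q_t\lesssim K.\tag{9}$$
An open time with $s_t\le e\sigma_t$ has $q_t\gtrsim d^{-a/2}$. Thus there are $O(d^{a/2}K)$ such times.

We claim that $I$ contains $O(K)$ long successes. At exceptional times this follows from (7). At open times it follows from (9) and Lemmas 2 and 3. A long success at a cramped time makes $q_{t+1}<1$. Before the next such success, $q$ must return to $[1,\infty)$ through a step taken at an exceptional or open time. By (7), (9) and Lemmas 1(iv) and 3, there are $O(K)$ returns. This proves the claim.

Now put $\chi_t=\ln\max(s_t,\sigma_t)$. It increases only at long successes. Each increase is at most $\ln(2R_t/\sigma_t)\lesssim\ln n$, by (4) and A3. Each contraction at a time with $s_t>e\sigma_t$ lowers it by at least $1$. Since $\chi_{t_0}-\chi_{t_1}\lesssim\Gamma+\ln n$, there are $O(K\ln n)$ such contractions. By Lemmas 1(ii) and 3, there are $O(d^{a/2}K\ln n)$ times with $s_t>e\sigma_t$.

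Adding the counts gives $|I|\le|I|/2+Cd^{a/2}K\ln n$, as required. □

The regret bound follows by taking the whole run as the interval.

**Theorem 1.** *Under A1–A3, with probability at least $1-C/n$, the regret of $\mathrm{RVOO}(a)$ satisfies*
$$\Delta_n\le2\mu D^2\exp\Big(-\frac{c\,a\,n}{\kappa\,d^{1+a/2}\ln^2n}\Big).$$

*Proof.* Apply Lemma 4 with $m=\mu$, $t_0=1$ and $t_1=n$. Since $s_1=D\ge R_1$,
$$\frac{a\,n}{\kappa d^{1+a/2}\ln^2n}\lesssim\Gamma\le1+\ln\frac{\Delta_1}{\Delta_n}+\ln\frac{D^2}{R_1^2}=1+\ln\frac{\mu D^2}{2\Delta_n}.\qquad\square$$

**Corollary 1.** *Assume A1 and A2. Let $d\ge C_0^2$, $a=2\ln C_0/\ln d$ and $\kappa d\le n\le e^{\sqrt d}$. With probability at least $1-C/n$,*
$$\Delta_n\le2\mu D^2\exp\Big(-\frac{c\,n}{\kappa\,d\ln d\,\ln^2n}\Big).$$

*Proof.* Here $(d/\ln n)^a\ge d^{a/2}=C_0$, so A3 holds and Theorem 1 applies. □

**Remark 1.** The algorithm uses only comparisons with the best point. Its trajectory is unchanged if $f$ is replaced by $\varphi\circ f$ with $\varphi$ strictly increasing, even discontinuous. Through $|x_n-x_\star|\le R_n$, Theorem 1 covers these objectives too. Strictly decreasing functions of $|x-x_\star|$, the model case of the symmetry assumption in [7], have $\kappa=1$.

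**Remark 2.** The dependence on $d$ in Corollary 1 is optimal, up to logarithms, among algorithms that learn one bit per evaluation. This is the counting argument of [15]. For each random seed, such an algorithm has fewer than $2^n$ possible query points. If $x_\star$ is uniform in the unit ball, it comes within $\varepsilon$ of $x_\star$ with probability at most $2^n\varepsilon^d$.

### Lower bounds for ray sampling and uniform sampling

We show that the cost $\kappa d^{1+a/2}$ is attained. Write $x=(z,x')\in\mathbb R\times\mathbb R^{d-1}$ and take
$$f=-(U+V),\qquad U=\tfrac L2|x'|^2,\quad V=\tfrac\mu2z^2,\qquad \mathcal X=B(0,2),\quad y_1=e_1.\tag{10}$$
Then $R_1=1$, and A1 and A2 hold. We write $z_t,U_t,V_t$ for the values at $x_t$.

In high dimension, a typical ray is much longer than the distance to the nearest evaluated point. Successful steps therefore keep growing, and only a rare small value of $\theta$ shortens them again. The next lemma quantifies this.

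**Lemma 5.** *Assume A3 for the instance (10). There are absolute constants $c_1,C_1>0$ such that, with probability at least $1-C/n$, all directions are regular and the following hold.*

*(i) $\ln(\Delta_1/\Delta_n)\lesssim\beta^4n/d^{1+a/2}$.*

*(ii) Suppose $\kappa\ge C_1\beta^6$, and put $T=\lfloor c_1\kappa d^{1+a/2}/\beta^5\rfloor$. Whenever $U_{t_0}\le V_{t_0}$, we have $|z_t-z_{t_0}|\le|z_{t_0}|/100$ for $t_0\le t\le\min(t_0+T,n)$.*

*Proof.* Assume that all directions are regular. Along such a direction the curvature $h=\mu u_1^2+L(1-u_1^2)$ is at least $L/2$, where $u_1$ denotes the first coordinate of $u$. The gain at distance $r$ is $hr(b-r)/2$, with $b=2g\cdot u/h$. Since $|g|^2\le2L\Delta$, every success satisfies
$$r_t\le\frac2A\sqrt{\frac{2\Delta_t}L}\le\frac2A.\tag{11}$$
After the first success, Lemma 1(i) therefore gives $\rho_t(u_t)\ge As_t/2$.

Call a step a *reset* if $\theta_t\le4/A$. Cut an interval $I$ just before each reset. By Lemma 3, the number $J$ of pieces satisfies
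$$J\lesssim\beta|I|d^{-a/2}+\beta^2.\tag{12}$$
After the first success, every step that is not a reset has $r_t\ge2s_t$. By (2), the lengths of consecutive successes within one piece at least double.

Let $\xi'_t=(\Delta_t-\Delta_{t+1})/\Delta_t$. At a success, regularity gives
$$\xi'_t\le\frac{r_t}{2A}\sqrt{\frac{2L}{\Delta_t}}.$$
The right side is at most $2/A^2$ by (11), and it at least doubles from one success to the next within a piece. Hence $\ln(\Delta_1/\Delta_n)\le2\sum_t\xi'_t\le8J/A^2$, with $J$ taken for the whole run. Together with (12) and $n\ge d$, this proves (i).

For (ii), let $\xi_t=Lr_t^2/(8\Delta_t)$ at a success with regular direction, and $\xi_t=0$ otherwise. By (11), $\xi_t\le1$. Put $b'=\min(b,\rho)$. Conditionally on $u$ and on success, $r/b'$ has the law of $\theta$. Since
$$\mathbb E[\theta(1-\theta)]=\frac{\mathbb E\theta^2}{a+1}\ge\frac12\mathbb E\theta^2,$$
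the formula for the gain yields $\bar\xi_t\le\bar\xi'_t$. By Lemma 3, we may assume that every interval satisfies
$$\sum_I\xi_t\lesssim\sum_I\xi'_t+\beta^2 .$$

Suppose the conclusion of (ii) first fails at $t_1\le t_0+T$, and put $I=\{t_0,\dots,t_1-1\}$. On $I$ we have $\Delta_t\ge V_t\ge0.49\Delta_{t_0}$, so $\sum_I\xi'_t\le2$. Summing over the successes in $I$, we obtain
$$\sum r_t^2\lesssim\beta^2\Delta_{t_0}/L\le\beta^2z_{t_0}^2/\kappa.$$
By doubling and Cauchy–Schwarz, $(\sum r_t)^2\le4J\sum r_t^2$. A success moves $z$ by at most $r_t/(2A)$. Therefore
$$\frac{(z_{t_1}-z_{t_0})^2}{z_{t_0}^2}\lesssim\frac{\beta^4J}{\kappa d}\lesssim c_1+\frac{\beta^6}{\kappa d}.$$
For small $c_1$ and large $C_1$, this contradicts the choice of $t_1$. □

It remains to show that the slow coordinate $z$ keeps carrying the regret. We deduce this from the *upper* bound in Lemma 4.

**Theorem 2.** *Under A3, with probability at least $1-C/n$, the regret of $\mathrm{RVOO}(a)$ on the instance (10) satisfies*
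$$\Delta_n\ge\frac{\Delta_1}2\exp\Big(-\frac{C\,n\ln^8n}{a\,\kappa\,d^{1+a/2}}\Big).$$

*Proof.* Let $C_2$ be a large absolute constant. If $\kappa\le C_2\beta^{11}/a$, the claim follows from Lemma 5(i), because $\beta^{15}\lesssim\ln^8n$.

Assume $\kappa>C_2\beta^{11}/a$. We work on the events of Lemma 5 and of Lemma 4 with $m=L/5$, and show that $U_t\le V_t$ for all $t\le n$.

Suppose this first fails at $t_2$. Let $t_0$ be the last earlier time with $U_t\le V_t/4$, which exists because $U_1=0$. Put $\zeta=|z_{t_0}|$. Since
$$2V_{t_2}<\Delta_{t_2}\le\Delta_{t_0}\le\tfrac54V_{t_0},$$
we have $|z_{t_2}|<0.8\zeta$.

Let $t_1>t_0$ be the first time that immediately follows a success of length at least $\zeta/(100n)$. Shorter successes move $z$ by at most $\zeta/100$ in total, so $t_1$ exists and $t_1\le t_2$. By (11), the success just before $t_1$ has length at most $\zeta/100$. Hence $|z_{t_1}|\ge0.98\zeta$. This gives $t_1<t_2$, and so $U_{t_1}\le V_{t_1}$. Lemma 5(ii) then keeps $|z_t|\ge0.97\zeta$ for $T$ further steps, which forces $t_2>t_1+T$.

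On $[t_1,t_1+T]$ we have $U_t>V_t/4$, and thus
$$|g_t|^2\ge2LU_t\ge2(L/5)\Delta_t.$$
All these times are steep, with $k=5$. Throughout the interval, $\Delta_t$ is within a constant factor of $\mu\zeta^2$. Also $\zeta/(100n)\le s_{t_1}\le\zeta$. Hence $\Gamma\lesssim\ln n$, and Lemma 4 gives $T\lesssim a^{-1}d^{1+a/2}\beta^6$. This says $\kappa\lesssim\beta^{11}/a$, which is false when $C_2$ is large.

Lemma 5(ii) now applies from every time. It follows that $\Delta_n\ge V_n\ge\Delta_1\,(0.99)^{2\lceil n/T\rceil}$, which implies the claim. □

**Corollary 2.** *Fix $a\in(0,1]$ and let $d\to\infty$. Suppose that $D/R_1$ is bounded, $\varepsilon\le1/4$, and $\kappa$ and $\ln(1/\varepsilon)$ are at most polynomial in $d$. The worst-case number of evaluations that $\mathrm{RVOO}(a)$ needs to reach regret $\varepsilon\Delta_1$ with high probability is*
$$\kappa\,d^{1+a/2}\ln(1/\varepsilon)$$
*up to factors polylogarithmic in $d$. For a uniform point on the ray, the exponent of $d$ is exactly $3/2$.*

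*Proof.* For large $d$, budgets of this order exceed $\kappa d$ and are polynomial in $d$, so A3 holds. Apply Theorems 1 and 2. □

For comparison, an elementary volume estimate shows that the original sampler has no polynomial bound.

**Proposition 1.** *Let $\mathcal X$ be a ball of diameter $D$, and let $|y_1-x_\star|\ge D/64$. Run VOO with uniform sampling in the best cell and any exploration probability, on any objective. If $n\le e^{d/2048}/4$, then with probability at least $1-2n^22^{-d}$ no evaluated point is closer than $D/64$ to $x_\star$.*

*Proof.* Scale so that $\mathcal X=B(0,1)$, and put $\delta=1/32$. Suppose the evaluated points are pairwise at least $\delta$ apart. Let $\zeta$ be uniform in $B(0,2\delta)$, and put $y=(1-\delta/4)x_t+\zeta$.

By (3), with probability at least $1/2$ we have $|\zeta\cdot\xi|\le\delta|\xi|/16$ for $\xi=x_t$ and for all $\xi=y_i-x_t$. In that case
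$$|y|^2\le1-\delta/4+\delta/8+4\delta^2=1,\qquad (y-x_t)\cdot(y_i-x_t)\le|y_i-x_t|^2/2,$$
so $y\in C_t$. Thus $C_t$, and hence $\mathcal X$, has volume at least $2^{d-1}\operatorname{vol}B(0,\delta)$.

The next sample therefore falls within $\delta$ of $x_\star$ or of an evaluated point with probability at most $2n2^{-d}$. Induction and a union bound complete the proof. □

On the instance (10), uniform sampling thus keeps the regret at least $\Delta_1/256$ for exponentially many evaluations.

**Remark 3.** These are high-dimensional results, and the constants are not optimized. They give no numerical guarantee in the dimensions tested in [7]. Condition A3 also excludes the limit $n\to\infty$ with $d$ fixed, where we do not know whether ray sampling converges geometrically. For fixed $a$ and polynomial $\kappa$, the permitted range already reaches regrets that are doubly exponentially small in $d$.

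## Details of the comparison with earlier work

**Voronoi methods.** Sampling in the cells of the best points goes back to the neighbourhood algorithm [13] and to COMPASS [4]. The geometric regret bound of [7] assumes a shrinkage ratio, well-shaped cells and local symmetry, and does not determine the dependence on $d$. VOO was later extended to stochastic and partially observed planning [8].

Sampling along lines is not new. Hong, Nelson and Xu [5] observed that COMPASS slows down in high dimension, and proposed sampling along coordinate lines through the best point. Wycoff et al. [16] follow rays to Voronoi boundaries to generate candidates for Bayesian optimization. Improving hit-and-run [17] samples along random chords of the whole domain. To our knowledge, Theorems 1 and 2 give the first rate polynomial in $d$ for a method that samples from the best Voronoi cell, and the first matching lower bound.

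**Other derivative-free methods.** The geometric rates for DOO and LIPO tabulated in [9], for Lipschitz functions with linear growth, cost at least exponentially many evaluations in $d$ per digit. Under A1, a cost of $\tilde O(\kappa d)$ per digit is known for random pursuit [14], gradientless descent [3] and the (1+1) evolution strategy [10]. These use a line search, a range of trial radii, or a step-size rule. Corollary 1 matches their cost up to logarithms, and does not improve it. It obtains all step lengths from the Voronoi cell.

Jägersküpper [6] proved lower bounds linear in $d$ for search along isotropic directions. Theorem 2 identifies the additional factor $d^{a/2}$ caused by the cell, together with the factor $\kappa$.

**Borrowed techniques.** Treating steps that are too small and too large with separate logarithmic potentials follows the drift analysis in [1]. Balls inscribed in level sets are used in [3]. Contracting a convex level set toward a better point is a device from pure adaptive search [12].
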